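# Universal consistency of marginal model averaging for high dimensional conditional quantile prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal model averaging forecasts a conditional quantile by an affine combination of one-dimensional quantile regressions. Its existing theory compares the fitted combination with the best combination, and leaves the distance to the true conditional quantile uncontrolled. We determine when this distance vanishes for covariates driven by latent factors. If the Bhattacharyya matrix of the covariate distribution has no zero entry, the best combination attains the Bayes risk as the number of covariates grows, whatever the form of the dependence of the response on the factors. Under a tail condition the converse also holds. Exponential dispersion factor models with heterogeneous intercepts and dispersions have this property if and only if they are not Gaussian. Linear factor models have it for generic error distributions, but never for symmetric ones. A two-step estimator inherits the consistency with no upper bound on the number $p$ of covariates, and nearly attains the rate $1/n+1/p$ when the conditional quantile is a polynomial in the factors.

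## 1. Introduction

A forecaster with many predictors seldom knows how they enter the distribution of the response. Model averaging deals with this uncertainty by combining simple models. Hansen (2007) chose the weights of linear models by a Mallows criterion, and Hansen and Racine (2012) chose them by cross-validation. Ando and Li (2014) treated high dimensional linear regression, and Lu and Su (2015) treated linear quantile regression.

Li et al. (2015) replaced parametric candidates by the nonparametric regressions of the response on single covariates, so that only one-dimensional smoothing is needed. Chen et al. (2018) added screening and penalization for ultra-high dimensional data. Tu et al. (2018) brought the idea to quantiles. They approximated the joint conditional quantile by an affine combination of marginal conditional quantiles and studied penalized estimation of the weights. De Gooijer and Zerom (2019) developed a related quantile averaging method. Guo and Zhang (2022) and Lv and Ma (2026) studied optimal weights for other semiparametric candidates.

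In this literature the benchmark is the best combination of the candidates. The forecaster's target, however, is the joint conditional quantile, and Tu et al. (2018) recommend marginal averaging as a model-free way to predict it. To our knowledge no theorem supports this recommendation, and for independent covariates it cannot be justified. If $Y=X_1X_2+\varepsilon$ with independent standard normal variables, every marginal median is zero.

Large collections of predictors are often driven by a few common factors. Chan et al. (1999) studied forecast combination under the assumption that the optimal forecast is itself the common factor of the individual forecasts. Giglio et al. (2016) and Chavez-Lopez and Lee (2025) obtained consistent forecasts when the conditional quantile is linear in the factors. Fan and Gu (2024) allowed a nonlinear mean by first estimating the factors and then fitting a multivariate neural network. These results do not say what an affine combination of marginal regressions can represent.

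We answer this question, and our contributions are as follows.

1. We show that marginal averaging attains the Bayes risk under factor dependence, with no assumption on the form of the conditional quantile. Interactions, discontinuities and heteroscedasticity are all allowed. The deciding condition is that the Bhattacharyya matrix of the covariates has no zero entry.
2. We show that this condition is necessary under a tail assumption. For symmetric errors, including Gaussian errors, there is a model in which even nonlinear combinations of the marginal quantiles fail.
3. We give a consistent estimator that allows the number of covariates to grow arbitrarily fast. For polynomial targets its rate is nearly optimal.

The proof of the first result uses two ideas from neural network approximation: the duality argument of Cybenko (1989), and the extraction of polynomials by differentiating at zero weights (Leshno et al., 1993; Mhaskar, 1996). Here the features are not of our choosing. Each is defined implicitly by the unknown joint distribution, and its shape changes with the loading.

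Section 2 describes the model and the estimator. Section 3 states the theorems, and Section 4 applies them to standard factor models. Section 5 concludes. The proofs are in the Appendix.

## 2. Model approximation and estimation method

Fix $\tau\in(0,1)$. Let $Q_\tau$ denote the lower $\tau$th quantile and let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. The risk of a predictor $f$ is $R(f)=E\rho_\tau(Y-f)$. With $m_j(X_j)=Q_\tau(Y\mid X_j)$, we compare

$$R_p^{A}=\inf_{w_0,\dots,w_p}R\Big(w_0+\sum_{j=1}^p w_jm_j(X_j)\Big)\qquad\text{and}\qquad R_p^*=R\{Q_\tau(Y\mid X_1,\dots,X_p)\}.$$

The covariates follow a generalized latent factor model; see Cui and Xu (2026) for a recent account of such models. There is an unobserved $F\in\mathbb R^d$ such that $Y,X_1,X_2,\dots$ are independent given $F$, and

$$X_j\mid F\sim P_{\kappa_j,\lambda_j^TF}. \tag{1}$$

Here $\lambda_j\in\mathbb R^d$ is a loading. The *type* $\kappa_j$ selects a one-parameter family $\{P_{\kappa,\eta}:\eta\in\mathbb R\}$, and may record an intercept, a scale or an error distribution. The main special case is the linear factor model

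$$X_j=a_j+\lambda_j^TF+e_j, \tag{2}$$

where the errors are independent of each other and of $(F,Y)$.

The unknown pairs $\omega_j=(\kappa_j,\lambda_j)$ are drawn once, independently from $\Pi=\pi\otimes\Lambda$ and independently of $(F,Y)$. They are held fixed when $m_j$ and $R$ are computed. The phrase "almost surely" refers to this draw.

Put $q=Q_\tau(Y\mid F)$ and $R^*=R(q)$, so that $R^*\le R_p^*\le R_p^A$. We call marginal averaging *consistent* if $R_p^A-R_p^*\to0$ almost surely as $p\to\infty$.

The estimator uses three independent samples of size $n$. In the first step, we apply one common smoothing rule to each pair $(X_j,Y)$ in the first sample and obtain $\hat m_j$. Local linear quantile regression is one possible rule. Let $\hat y_0$ be the $\tau$th sample quantile of $Y$ in the same sample, and define the truncated forecasts

$$Z_j=g_0\{\hat m_j(X_j)-\hat y_0\},\qquad g_0(u)=\max\{-1,\min(u,1)\}.$$

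In the second step, let $\mathcal S_K$ be spanned by the $K$ leading eigenvectors of the second moment matrix of $(Z_1,\dots,Z_p)$ in the second sample. On the third sample we solve the convex problem

$$\min_{w_0,w}\sum_{i=1}^n\rho_\tau\Big(Y_i-w_0-\sum_{j=1}^pw_jZ_{ij}\Big)\quad\text{subject to}\quad w\in\mathcal S_K,\quad w_0^2+p\|w\|^2\le B^2. \tag{3}$$

The prediction is $\hat m=\hat w_0+\sum_j\hat w_jZ_j$. When $K=p$, this is a ridge fit and the second sample is not needed. The procedure does not use $d$, the loadings or the types.

## 3. The theoretical results

Let $H$ be the distribution function of $Y$ and let $y_0=Q_\tau(Y)$. All kernels and densities are jointly measurable. When a type is fixed we omit it from the notation and write $E_0$ for integration with respect to $P_0$. We use the following conditions.

**(C1)** For some $\gamma>0$, $Ee^{\gamma\|F\|}<\infty$ and $E|Y|^{2+\gamma}<\infty$. The derivative $H'(y_0)$ exists and is positive.

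**(C2)** For every nonempty open cone $\mathcal C\subset\mathbb R^d\setminus\{0\}$ and every $t>0$, we have $\Lambda\{\lambda\in\mathcal C:\|\lambda\|<t\}>0$.

**(C3)** For each type, $P_\eta$ has a density $L_\eta$ with respect to $P_0$. There are functions $s_0=1$, $s_1\ne0$, $s_2,\dots$, with all moments finite under $P_0$, such that for every $N$,

$$E_0\Big|L_\eta-\sum_{l=0}^N\frac{\eta^l}{l!}s_l\Big|=O(|\eta|^{N+1})\qquad(\eta\to0).$$

Condition (C2) holds if the support of $\Lambda$ contains a ball about the origin, as it does for normal loadings. It permits an atom at zero, which represents irrelevant covariates.

The functions $s_l$ in (C3) are the higher order scores. Their Gram matrix

$$J_{kl}(\kappa)=E_0(s_ks_l),\qquad k,l\ge1,$$

is the matrix of Bhattacharyya (1946). Its first entry is the Fisher information.

**(C4)** For all $k,l\ge1$, $\pi\{\kappa:J_{kl}(\kappa)\neq0\}>0$.

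**Theorem 1.** Under (C1)–(C4), $R_p^A\to R^*$ almost surely, so marginal averaging is consistent. Moreover, unless $P(Y\le y_0\mid F)$ is constant, every square integrable function $f$ of $F$ satisfies

$$\inf_{w_0,\dots,w_p}E\Big\{f-w_0-\sum_{j=1}^pw_jm_j(X_j)\Big\}^2\to0\quad\text{almost surely.}$$

*Remark 1.* The combination is additive in the covariates, but its limit need not be additive in the factors. For a small loading, $m_j-y_0$ is close to a multiple of a score $s_k$, where $k$ depends on the law of $(F,Y)$. The conditional mean of this score given $F$ has the expansion $\sum_lJ_{kl}(\lambda_j^TF)^l/l!$. Averaging removes the idiosyncratic noise, and each nonzero $J_{kl}$ supplies the polynomials of degree $l$. Weights restricted to the simplex do not suffice: when all loadings are small, they produce only nearly constant forecasts.

We call the covariate mechanism $(\pi,P_{\kappa,\eta})$ *universal* if marginal averaging is consistent for every $d$, every law of $(F,Y)$ satisfying (C1), and every $\Lambda$ satisfying (C2). The converse to Theorem 1 uses a tail condition.

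**(C5)** The score $s_1$ is essentially unbounded. For every $k$ there is a constant $C_k$ such that $|s_k-s_1^k|\le|s_1|^k/2+C_k$.

This holds for natural exponential families with unbounded support, where $s_k$ is a monic polynomial of degree $k$ in $s_1$. It also holds in (2) for normal errors, log-gamma errors and finite normal location mixtures.

**Theorem 2.** Suppose that there is a single type and that it satisfies (C3) and (C5). Then the mechanism is universal if and only if $J_{kl}\ne0$ for all $k,l\ge1$. If one entry vanishes, consistency fails in a model with a single uniform factor.

For normal errors the scores are Hermite polynomials and $J$ is diagonal. The next theorem examines this case more closely. For a multi-index $\alpha$, put

$$H_\alpha(y)=E[\{I(Y\le y)-\tau\}F^\alpha].$$

**(C6)** Each $H_\alpha$ is infinitely differentiable near $y_0$.

Let $\mu(\lambda)$ be the $\tau$th quantile of $Y$ under the tilted law $e^{\lambda^TF}dP/Ee^{\lambda^TF}$. Under (C1) and (C6), it has an expansion $y_0+\mu_1(\lambda)+\mu_2(\lambda)+\cdots$ to every order at zero, where $\mu_l$ is a homogeneous polynomial of degree $l$.

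**Theorem 3.** Consider model (2) under (C3).

(i) If every error distribution is symmetric about zero, the mechanism is not universal. More strongly, there are a law of $(F,Y)$ satisfying (C1) and (C6), with $F\sim N(0,I_2)$, and a constant $c>0$ with the following property. Whatever the loadings, every measurable function of $m_1(X_1),m_2(X_2),\dots$ has risk at least $R^*+c$.

(ii) Suppose that the errors are normal and that (C1), (C2) and (C6) hold. If no $\mu_l$ is the zero polynomial, the conclusions of Theorem 1 hold. In particular, if $Y>0$ and $\mathrm{Cov}\{I(Y\le y_0),F\}\ne0$, they hold for the response $Y^\theta$ for all but countably many $\theta\in(0,1]$.

We now turn to the estimator (3). For any fixed $t_0>0$, define

$$\delta_n^2=E\big[\min\{1,|\hat m_1(X_1)-m_1(X_1)|^2\}\,I(\|\lambda_1\|\le t_0)\big].$$

The expectation is over $\omega_1$, the first sample and a new observation. Thus $\delta_n$ is an average one-dimensional smoothing error and does not depend on $p$. To obtain a rate we add one condition.

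**(C7)** The factor $F$ is bounded. The law $\Lambda$ has bounded support and dominates a positive multiple of Lebesgue measure on a ball about the origin. The conditional density of $Y$ given $F$ is bounded, and is at least $c_0$ on $[q-c_0,q+c_0]$ for some $c_0>0$. Each derivative of $\eta\mapsto\int u\,dP_{\kappa,\eta}$ exists and is bounded uniformly in $\kappa$, in measurable $|u|\le1$, and in $|\eta|\le\sup\|\lambda\|\sup\|F\|$.

Below, $\|\cdot\|_2$ is the $L^2$ norm for a new observation, with the data and the $\omega_j$ held fixed.

**Theorem 4.** Assume (C1)–(C4), $p=p_n\to\infty$, and, in (i) and (ii), $\delta_n\to0$.

(i) If $K=p$, $B\to\infty$ and $B^2/n\to0$, then $ER(\hat m)\to R^*$.

(ii) Assume also (C6) and (C7), and let $q$ be a polynomial in $F$. Put $r_n=(\log n)/n+1/p+\delta_n^2$ and take $B=K=\lceil r_n^{-\epsilon}\rceil$, where $0<\epsilon<1/3$ is arbitrary. Then

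$$R(\hat m)-R^*=O_p(r_n^{1-2\epsilon}),\qquad \|\hat m-q\|_2^2=O_p(r_n^{1-3\epsilon}).$$

(iii) In the setting of (ii), suppose that there is a single type. Take a nested sequence of finite partitions of $\mathbb R$ that generates the Borel sets. Let $\hat m_j$ be the sample quantile of $Y$ within each cell of one fixed partition, and zero on empty cells. If this partition is sufficiently fine, then (ii) holds with $r_n=(\log n)/n+1/p$.

*Remark 2.* No upper bound on $p_n$ is needed. The mean squared error in (iii) is optimal up to an arbitrarily small power. An unknown intercept already costs order $1/n$. For the other term, take $q=F$ with a density of finite Fisher information, bounded loadings and log-gamma errors. The van Trees inequality (Gill and Levit, 1995) bounds the mean squared error of any predictor that uses $s$ covariates below by $c/s$. In particular, no bounded set of selected covariates is enough.

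## 4. Illustrative examples

**Example 1.** Consider the exponential dispersion model

$$P_{\kappa,\eta}(dx)=\exp\{x(a+\eta)-\nu b(a+\eta)\}M_\nu(dx),\qquad\kappa=(a,\nu).$$

Here $b$ is the cumulant function of a nondegenerate law and $a$ is interior to its domain. When $a+\eta$ lies outside the domain, take any law dominated by $P_{\kappa,0}$; only small $\eta$ matters for (C3) and (C4). Taylor's theorem gives (C3), and

$$\sum_{k,l\ge0}E_0(s_ks_l)\frac{u^kv^l}{k!\,l!}=E_0(L_uL_v)=\exp[\nu\{b(a+u+v)-b(a+u)-b(a+v)+b(a)\}].$$

Hence $J_{kl}$ is a polynomial in $\nu$ whose linear coefficient is $b^{(k+l)}(a)$.

Suppose that $a$ and $\nu$ are independent, that $a$ has no atoms, and that $\nu$ is not confined to a finite set. If the analytic function $b$ is not a polynomial, each of its derivatives has only countably many zeros, so (C4) holds. By the theorem of Marcinkiewicz (1939), the only nondegenerate laws with a polynomial cumulant function are normal. Theorems 1 and 3(i) now show that **the mechanism is universal if and only if the family is not normal.**

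Heterogeneous dispersions are not always needed. For Poisson covariates the generating function is $\exp\{e^a(e^u-1)(e^v-1)\}$, so every $J_{kl}$ is positive for every $a$. For binary covariates $J_{kl}=b^{(k+1)}(a)b^{(l+1)}(a)/b''(a)$, so nonatomic intercepts suffice. In the binary case each $m_j$ is affine, and Theorem 1 is essentially the approximation theorem for sigmoidal networks.

**Example 2.** In model (2), let $e_j$ be the logarithm of a gamma variable with shape $\nu$. Then

$$E_0(L_uL_v)=\{1-(e^u-1)(e^v-1)\}^{-\nu},$$

so every $J_{kl}$ is positive and the mechanism is universal. Shifting and rescaling the errors do not affect this. The standardized errors become normal as $\nu\to\infty$, so arbitrarily small skewness can suffice.

More generally, let $\phi$ be any positive error density satisfying (C3), and let $\varphi$ be a log-gamma density. The mixture $(1-c)\phi+c\varphi$ satisfies (C3), and direct calculation gives

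$$J_{kl}(c)=(1-c)J_{kl}^\phi+cJ_{kl}^\varphi-\int\frac{c(1-c)\phi\varphi}{(1-c)\phi+c\varphi}(s_k^\phi-s_k^\varphi)(s_l^\phi-s_l^\varphi)\,dx.$$

By dominated convergence, this is analytic in $c\in(0,1)$ and tends to $J_{kl}^\varphi>0$ as $c\to1$. The mixture is therefore universal for all but countably many $c$. In this sense universality is generic among error distributions.

**Example 3.** Let the errors in (2) have arbitrary distributions, possibly without densities or moments. Replace $X_j$ by $X_j+\sigma_j\xi_j$, where $\xi_j$ is artificial log-gamma noise generated afresh for each observation. The scales $\sigma_j>0$ are drawn once, independently, from a law with unbounded support.

The new scores are $\sigma^{-k}E\{s_k^\varphi(\xi)\mid\xi+e/\sigma\}$. Condition (C3) holds because conditional expectation is a contraction. As $\sigma\to\infty$, these conditional expectations converge to $s_k^\varphi(\xi)$ in $L^2$, as one sees by approximating $s_k^\varphi$ by bounded continuous functions. Thus $\sigma^{k+l}J_{kl}\to J_{kl}^\varphi>0$, and (C4) holds. Adding skewed noise makes **every** linear factor model universal, including the Gaussian one.

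## 5. Conclusion

Under factor dependence, averaging one-dimensional quantile regressions can recover a joint conditional quantile of arbitrary form. Whether it always does so is governed by the Bhattacharyya matrix of the covariates, and the Gaussian model is an exception. The construction combines many weak covariates with weights of both signs, so it gives a reason to retain covariates that screening would discard.

The results have three limitations. The response depends on the covariates only through the factors. Some loadings must be small, and we do not know how far (C2) can be relaxed. The rate is proved only for polynomial targets, and its constants may grow quickly with the degree and the number of factors. We have not examined finite sample performance.

## Appendix

Throughout, $C$ and $c$ are positive constants that may change from line to line, and $t=\|\lambda\|$. We write $L^2(F)$ for the square integrable functions of $F$. We first record four elementary facts.

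(a) Every conditional $\tau$th quantile $m$ of $Y$ satisfies $E|m|^{2+\gamma}\le E|Y|^{2+\gamma}/\min(\tau,1-\tau)$. Indeed, $|Y|\ge|m|$ with conditional probability at least $\min(\tau,1-\tau)$.

(b) Suppose that the conditional density of $Y$ satisfies the bounds in (C7). For a predictor $f$, the identity of Knight (1998) gives $R(f)-R^*=E\int_0^{f-q}\{P(Y\le q+u\mid F)-\tau\}du$. Hence

$$cE\min\{|f-q|^2,|f-q|\}\le R(f)-R^*\le C\|f-q\|_2^2. \tag{A.1}$$

In particular, a positive lower bound on $E|f-q|$ gives a positive lower bound on $R(f)-R^*$.

(c) Polynomials are dense in $L^2(F)$. Indeed, if $h$ is orthogonal to them, then $E(he^{iz^TF})$ is analytic in a strip and has all derivatives zero at the origin, so $h=0$. Every nonzero $h\in L^2(F)$ therefore has a finite *order*, defined as the least $l$ for which

$$A_h(\lambda)=E\{h(\lambda^TF)^l\}/l!$$

is not the zero polynomial. If $Eh=0$, the order is at least one.

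(d) Suppose that a function of $\lambda$ equals a nonzero homogeneous polynomial of degree $r$ plus $o(t^r)$. Then it cannot vanish $\Lambda$-almost everywhere on a ball about the origin. This follows from (C2), because the polynomial exceeds $ct^r$ in absolute value on some open cone.

Define

$$\psi=\{\tau-P(Y\le y_0\mid F)\}/H'(y_0).$$

Then $E\psi=0$. When $\psi\ne0$, let $k$ be its order and put $A=A_\psi$. Let $X_\omega$ be a covariate with parameter $\omega=(\kappa,\lambda)$ and marginal quantile function $m_\omega$. For a Lipschitz function $g$ with $g(0)=0$, put

$$V_\omega^g=E[g\{m_\omega(X_\omega)-y_0\}\mid F].$$

**Lemma 1.** Assume (C1), (C3) and $\psi\ne0$. Fix a type and an integer $M\ge k$. As $\lambda\to0$,

$$V_\omega^g=\sum_{l=0}^Mc_l(\lambda)\frac{(\lambda^TF)^l}{l!}+O(t^{M+1})\quad\text{in }L^2(F), \tag{A.2}$$

where

$$c_l(\lambda)=E_0[g\{A(\lambda)s_k\}s_l]+o(t^k). \tag{A.3}$$

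Both remainders are uniform over $g$ with a bounded Lipschitz constant. If (C6) holds and $g$ is the identity or $g_0$, the $c_l$ can be taken to be polynomials.

**Proof of Lemma 1.** Choose $N$ with $N\gamma/(16+8\gamma)\ge M+1$. The bound in (C3) extends to all $\eta$, since its left side is at most $C(1+|\eta|^N)$. Put

$$S(x)=\sum_{l=0}^N|s_l(x)|,\qquad \Delta_\lambda(x)=E\Big|L_{\lambda^TF}(x)-\sum_{l=0}^N\frac{(\lambda^TF)^l}{l!}s_l(x)\Big|,$$

and define the set

$$\mathcal G=\{x:S(x)\le t^{-1/4},\ \Delta_\lambda(x)\le t^{N/2}\}.$$

We have $E_0\Delta_\lambda=O(t^{N+1})$, and $S$ has all moments. The Markov and Cauchy–Schwarz inequalities give

$$P_0(\mathcal G^c)=O(t^{N/2}),\qquad P(X_\omega\notin\mathcal G)\le E_0\Delta_\lambda+CE_0(SI_{\mathcal G^c})=O(t^{N/4}). \tag{A.4}$$

For $x\in\mathcal G$ and small $t$, Bayes' formula shows that $P(Y\le y\mid X_\omega=x)-\tau$ has the sign of

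$$D(x,y)=E[\{I(Y\le y)-\tau\}L_{\lambda^TF}(x)]=\sum_{|\alpha|\le N}z_\alpha H_\alpha(y)+O(t^{N/2}), \tag{A.5}$$

where $z_\alpha=\lambda^\alpha s_{|\alpha|}(x)/\alpha!$. By the definition of $k$,

$$\sum_{|\alpha|\le N}z_\alpha H_\alpha(y_0)=-H'(y_0)A(\lambda)s_k(x)+O(St^{k+1}).$$

Now let $|u|\le CSt^k$, a bound that tends to zero uniformly on $\mathcal G$. Then $H_0(y_0+u)=H'(y_0)u+o(t^k)S$. Hölder's inequality gives

$$|H_\alpha(y_0+u)-H_\alpha(y_0)|\le C|H(y_0+u)-H(y_0)|^{1-1/(2k)}\le C|u|^{1-1/(2k)}.$$

Between $y_0$ and $y_0+u$, the terms of (A.5) with $|\alpha|\ge1$ therefore change by at most $CS^2t^{k+1/2}\le CSt^{k+1/4}$. Consequently

$$D(x,y_0+u)=H'(y_0)\{u-A(\lambda)s_k(x)\}+o(t^k)S(x).$$

For any $\epsilon>0$ and all small $t$, the right side has opposite signs at the two points $u=A(\lambda)s_k\pm\epsilon St^k$. Hence

$$m_\omega(x)-y_0=A(\lambda)s_k(x)+o(t^k)S(x)\quad\text{uniformly on }\mathcal G. \tag{A.6}$$

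Set $c_l(\lambda)=E_0\{g(m_\omega-y_0)s_lI_{\mathcal G}\}$. Then (A.3) follows from (A.4) and (A.6).

To prove (A.2), split $V_\omega^g$ according to whether $X_\omega\in\mathcal G$. On $\mathcal G$ the function $g(m_\omega-y_0)$ is bounded. By (C3), this part equals $\sum_{l\le N}c_l(\lambda)(\lambda^TF)^l/l!+O(|\lambda^TF|^{N+1})$, and the terms with $l>M$ are $O(t^{M+1})$ in $L^2$. By fact (a) and Hölder's inequality, the other part has $L^2$ norm at most

$$CP(X_\omega\notin\mathcal G)^{\gamma/(4+2\gamma)}=O(t^{M+1}).$$

Finally, assume (C6). By the implicit function theorem, the equation

$$H_0(y)+\sum_{1\le|\alpha|\le N}z_\alpha H_\alpha(y)=0$$

has a smooth solution $y=y_0+\Phi(z)$ near $z=0$, with $\Phi(0)=0$. Its left side has $y$-derivative at least $H'(y_0)/2$ near $(y_0,0)$. Let $\Phi_N$ be the Taylor polynomial of $\Phi$ of degree $N$. On $\mathcal G$ we have $\|z\|=O(t^{3/4})$, so (A.5) gives $m_\omega-y_0=\Phi_N(z)+O(t^{N/2})$. Together with (A.4), this yields

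$$c_l(\lambda)=E_0\{\Phi_N(z)s_l\}+O(t^{N/4}). \tag{A.7}$$

The first term is a polynomial in $\lambda$, and it can replace $c_l$ in (A.2) and (A.3). $\square$

If $h$ has order $l$, Lemma 1 with $M=k+l$ gives

$$E(hV_\omega^g)=A_h(\lambda)\,E_0[g\{A(\lambda)s_k\}s_l]+o(t^{k+l}). \tag{A.8}$$

When $g$ is the identity or $g_0$, dominated convergence also gives

$$E_0[g\{A(\lambda)s_k\}s_l]=J_{kl}A(\lambda)+o(t^k). \tag{A.9}$$

Fix $t_0>0$. Call a function $W(\omega)$ *admissible* if it is bounded and vanishes for $\|\lambda\|>t_0$.

**Lemma 2.** Let $u_\omega(x)$ be measurable with $\sup_\omega\|u_\omega(X_\omega)\|_2<\infty$, and put $U_\omega=E\{u_\omega(X_\omega)\mid F\}$. Call $h\in L^2(F)$ an *annihilator* if $Eh=0$ and $E(hU_\omega)=0$ for $\Pi$-almost every $\omega$ with $\|\lambda\|\le t_0$.

(i) For admissible $W$,

$$E\Big\|\frac1p\sum_{j=1}^pW(\omega_j)u_{\omega_j}(X_j)-\int WU_\omega\,d\Pi\Big\|_2^2\le\frac{C\|W\|_\infty^2}{p}.$$

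(ii) Suppose that $f\in L^2(F)$ is orthogonal to every annihilator. Then $f$ is a limit of functions $w_0+\int WU_\omega d\Pi$ with $W$ admissible. Its $L^2$ distance from the span of $1,u_{\omega_1}(X_1),\dots,u_{\omega_p}(X_p)$ tends to zero almost surely.

(iii) Under (C1)–(C3), $R_p^*\to R^*$ almost surely.

**Proof of Lemma 2.** Regard the $\omega_j$ as random. Given $F$, the summands in (i) are independent and identically distributed with mean $\int WU_\omega d\Pi$. This proves (i).

The annihilators are exactly the orthogonal complement of the linear space of functions $w_0+\int WU_\omega d\Pi$. This proves the first claim of (ii). By (i), the distance in the second claim tends to zero in mean square. It is nonincreasing in $p$, so it also tends to zero almost surely.

For (iii), take $u_\omega=\operatorname{sgn}(s_1)$. For each type, (C3) gives $U_\omega=E_0u_\omega+(E_0|s_1|)\lambda^TF+O(t^2)$ in $L^2$. By Fubini's theorem and fact (d), every annihilator satisfies $E(hF)=0$. Part (ii) then shows that, almost surely, $F$ is a measurable function of $X_1,X_2,\dots$. Thus $E(q\mid X_1,\dots,X_p)\to q$ in $L^2$ by martingale convergence. Since $\rho_\tau$ is Lipschitz, $R_p^*\to R^*$. $\square$

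**Proof of Theorem 1.** If $\psi=0$, the constant $y_0$ minimizes the conditional risk given $F$. Hence $R_p^A=R^*$ for every $p$.

Suppose that $\psi\neq0$. Apply Lemma 2 with $u_\omega=g(m_\omega-y_0)$, where $g$ is the identity or $g_0$. The second choice will be needed for Theorem 4.

Suppose that $h$ is a nonzero annihilator, and let $l\ge1$ be its order. By (C4) and Fubini's theorem, there is a type for which $J_{kl}\ne0$ and $E(hV_\omega^g)=0$ for $\Lambda$-almost every $\lambda$ with $\|\lambda\|\le t_0$. For this type, (A.8) and (A.9) give

$$E(hV_\omega^g)=J_{kl}A(\lambda)A_h(\lambda)+o(t^{k+l}).$$

The product $AA_h$ is a nonzero homogeneous polynomial of degree $k+l$, which contradicts fact (d).

Thus the only annihilator is zero, and Lemma 2(ii) applies to every $f\in L^2(F)$. Taking $f=q$, which is square integrable by fact (a), gives $R_p^A\to R^*$. $\square$

**Proof of Theorem 2.** Sufficiency follows from Theorem 1. For necessity, suppose that $J_{kl}=0$. Since $J$ is symmetric, we may assume that either $k$ is odd or both indices are even. We first build a model in which some function $h$ is an annihilator to leading order. A small monotone transformation of the response then makes it an exact annihilator.

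*Step 1: a test function.* Choose $\varsigma\in\{-1,1\}$ so that $\varsigma s_1$ is unbounded above. By (C5), the event $\{\varsigma^ks_k>v\}$ has positive probability for every $v$. For large $v$, $|s_1|$ is large on this event, and the parity assumption gives $\varsigma^ls_l>0$ there. The signed measure $E_0\{s_lI(s_k\in\cdot)\}$ is therefore nonzero on $\mathbb R\setminus\{0\}$. Hence there is a smooth function $\chi$, compactly supported in $\mathbb R\setminus\{0\}$, such that

$$E_0\{\chi(s_k)s_l\}=1.$$

*Step 2: an initial model.* Let $F$ be uniform on $[-1,1]$ and let $\mathcal L_i$ be the Legendre polynomials, normalized so that $|\mathcal L_i|\le1$. Let $\varepsilon$ be an independent logistic variable with distribution function $\Psi$. For $0<c<\min(\tau,1-\tau)$, put

$$Y=b(F)+\varepsilon,\qquad b=-\Psi^{-1}(\tau-c\mathcal L_k).$$

Then $y_0=0$, the function $\psi$ is a positive multiple of $\mathcal L_k$, and $A(\lambda)=a\lambda^k$ with $a>0$.

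The function $e^b$ is rational and nonconstant, so $q=b+\Psi^{-1}(\tau)$ is not a polynomial. Thus $E(q\mathcal L_i)\ne0$ for some $i>l$. For one choice of sign, $h=\mathcal L_l\pm\mathcal L_i$ satisfies $E(hq)\neq0$. This $h$ is bounded and centered, and has order $l$.

*Step 3: exact cancellation.* For $\lambda\ne0$, define

$$\Gamma_\lambda(g)=\frac{E(hV_\omega^g)}{A(\lambda)A_h(\lambda)},\qquad\chi_\lambda(y)=A(\lambda)\chi\{y/A(\lambda)\}.$$

The functions $\chi_\lambda$ share one Lipschitz constant. For each fixed $\lambda'\ne0$, as $\lambda\to0$,

$$\Gamma_\lambda(\mathrm{id})\to0,\qquad\Gamma_\lambda(\chi_\lambda)\to1,\qquad\Gamma_\lambda(\chi_{\lambda'})\to0,\qquad\Gamma_{\lambda'}(\chi_\lambda)\to0. \tag{A.10}$$

The first two limits follow from (A.8), using $J_{kl}=0$ and Step 1. The third follows from (A.8) and dominated convergence, since $\chi_{\lambda'}$ vanishes near zero. The fourth holds because $\sup|\chi_\lambda|\to0$.

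Fix $\epsilon>0$. By (A.10), we can choose successively numbers $\lambda^{(i)}\to0$ in $[-1,1]$, of alternating signs, such that

$$|\Gamma_i(\mathrm{id})|\le\epsilon2^{-i},\qquad|\Gamma_i(\chi_j)-I(i=j)|\le2^{-i-j}\qquad(i,j\ge1).$$

Here $\Gamma_i=\Gamma_{\lambda^{(i)}}$ and $\chi_j=\chi_{\lambda^{(j)}}$. As an operator on $\ell^1$, the matrix $\{\Gamma_i(\chi_j)\}$ is within $1/2$ of the identity. It is invertible, so there are numbers $\theta_j$ with $\sum_j|\theta_j|\le2\epsilon$ such that

$$T=\mathrm{id}+\sum_j\theta_j\chi_j\quad\text{satisfies}\quad\Gamma_i(T)=0\text{ for every }i.$$

The series and its derivative converge uniformly, and both are bounded by $C\epsilon$. For small $\epsilon$ we therefore have $1/2\le T'\le3/2$ and $E\{hT(q)\}\ne0$.

*Step 4: inconsistency.* Take $T(Y)$ as the response, and let $\Lambda$ be a discrete law whose atoms are exactly the $\lambda^{(i)}$. Conditions (C1) and (C2) hold. The marginal quantiles are now $T(m_j)$, and the target is $T(q)$. Every affine combination $f$ of the marginal quantiles satisfies $E(hf)=0$, so

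$$E|f-T(q)|\ge|E\{hT(q)\}|/\|h\|_\infty>0.$$

By fact (b), $\inf_pR_p^A>R^*$. Since $R_p^*\to R^*$ by Lemma 2(iii), consistency fails. $\square$

**Proof of Theorem 3.** (i) Let $F\sim N(0,I_2)$. Let $D_+$ and $D_-$ be the discs of radius $(1-\tau)/4$ centered at $(1,0)$ and $(-1,0)$. With $\varepsilon$ independent and uniform on $[-1,1]$, put

$$Y=3I(F\in D_+)+4I(F\in D_-)+\varepsilon.$$

Any line meets the two discs in a set of length at most $1-\tau$. Given a nonzero linear form in $F$, the density of $F$ along the corresponding line is at most $(2\pi)^{-1/2}$. Hence, for every loading,

$$\beta_j(X_j):=P(F\in D_+\cup D_-\mid X_j)\le(1-\tau)/2.$$

For $|y|\le1$ we have $P(Y\le y\mid X_j)=\{1-\beta_j(X_j)\}(1+y)/2$. It follows that

$$m_j(X_j)=\frac{2\tau}{1-\beta_j(X_j)}-1\in(-1,1).$$

In the same way $y_0\in(-1,1)$. Each $H_\alpha$ is affine on this interval, so (C1) and (C6) hold.

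The map $(F,e_1,e_2,\dots)\mapsto(-F,-e_1,-e_2,\dots)$ preserves the joint law and the event $\{F\in D_+\cup D_-\}$. Thus $\beta_j$ is an even function of $X_j-a_j$, and every function $f$ of the marginal quantiles is invariant under the map. Therefore

$$E|f-q(F)|=E|f-q(-F)|\ge\tfrac12E|q(F)-q(-F)|=P(F\in D_+)>0.$$

Fact (b) gives the risk bound, and Lemma 2(iii) shows that the mechanism is not universal.

(ii) By (C1), uniformly in $y$,

$$E[\{I(Y\le y)-\tau\}e^{\lambda^TF}]=\sum_{|\alpha|\le N}\lambda^\alpha H_\alpha(y)/\alpha!+O(t^{N+1}).$$

The implicit function argument in Lemma 1 gives $\mu(\lambda)=y_0+\Phi_N\{(\lambda^\alpha/\alpha!)_\alpha\}+O(t^{N+1})$. This proves the expansion stated in Section 3. It also gives $\mu_1(\lambda)=E(\psi\lambda^TF)$, so $k=1$ under our hypothesis.

Fix a type. After shifting and rescaling, its error is standard normal, and $s_i$ is the monic Hermite polynomial of degree $i$. Consider $\Phi_N(z)$ with $z_\alpha=\lambda^\alpha s_{|\alpha|}(x)/\alpha!$. For $i\le N$, its part of degree $i$ in $\lambda$ equals $\mu_i(\lambda)x^i$ plus lower powers of $x$. By Hermite orthogonality, the polynomial in (A.7) satisfies

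$$c_i(\lambda)=i!\,\mu_i(\lambda)+O(t^{i+1}),\qquad1\le i\le M.$$

If $h$ has order $l\ge1$, then (A.2) with $M=2l$ gives

$$E(hV_\omega^{\mathrm{id}})=l!\,\mu_l(\lambda)A_h(\lambda)+O(t^{2l+1}).$$

By fact (d) there is no nonzero annihilator, and we conclude as in Theorem 1.

For the last assertion, the covariance condition says that $\mu_1\ne0$. The response $Y^\theta$ satisfies (C1) and (C6), and its tilted quantile is $\mu^\theta$. The term of degree $l$ in $(\mu/y_0)^\theta=\exp\{\theta\log(\mu/y_0)\}$ is a polynomial in $\theta$ with leading coefficient $(\mu_1/y_0)^l/l!$. For each $l$, it therefore vanishes identically in $\lambda$ for only finitely many $\theta$. $\square$

**Lemma 3.** Under the conditions of Theorem 4(ii), fix $\beta>0$. For all large $B$ there are $w_0$ and an admissible $W$ such that $w_0^2+\|W\|_\infty^2\le B^2$ and

$$\Big\|w_0+\int WV_\omega^{g_0}d\Pi-q\Big\|_2\le CB^{-\beta}.$$

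**Proof of Lemma 3.** The claim is trivial if $q$ is constant. Otherwise let $L$ be its degree. The conditional quantile is unique under (C7), so $\psi\ne0$. Fix $M>k+L$.

In the polynomial version of (A.2), the coefficients and the remainder are controlled by the constant in (C3) and by finitely many moments of the scores. These quantities are bounded on a set of types with probability arbitrarily close to one. By (C4), for each $1\le l\le L$ there is therefore a set $\mathcal K_l$ of positive probability on which they are bounded and $J_{kl}$ has one strict sign. Integrating (A.2) gives

$$\bar V_l(\lambda):=\int_{\mathcal K_l}V_{\kappa,\lambda}^{g_0}\,\pi(d\kappa)=\sum_{|\alpha|\le M}\lambda^\alpha v_{l\alpha}(F)+O(t^{M+1}), \tag{A.11}$$

where the $v_{l\alpha}$ are polynomials. By (A.3) and (A.9), there is $b_l\neq0$ such that

$$\sum_{|\alpha|=k+l}\lambda^\alpha v_{l\alpha}(f)=b_lA(\lambda)(\lambda^Tf)^l+\text{terms of degree less than $l$ in }f.$$

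The coefficients of $A(\lambda)(\lambda^Tf)^l$, viewed as a polynomial in $\lambda$, span all homogeneous polynomials of degree $l$ in $f$. To see this, let a linear functional $\ell$ vanish on them. Then $A(\lambda)\ell\{(\lambda^T\cdot)^l\}\equiv0$. Since $A\ne0$, the second factor is identically zero, so $\ell=0$. Removing leading terms one degree at a time, we obtain

$$q=a_0+\sum_{l=1}^L\sum_{|\alpha|=k+l}a_{l\alpha}v_{l\alpha}(F).$$

Let $G_\alpha$ be the basis dual to the monomials of degree at most $M$ in $L^2$ of the unit ball, extended by zero outside that ball. Put $G_{\alpha,r}(\lambda)=r^{-d-|\alpha|}G_\alpha(\lambda/r)$. By (A.11),

$$\int G_{\alpha,r}(\lambda)\bar V_l(\lambda)\,d\lambda=v_{l\alpha}(F)+O(r^{M+1-|\alpha|}).$$

By (C7), Lebesgue measure near the origin has a bounded density $\zeta$ with respect to $\Lambda$. For small $r$, take $w_0=a_0$ and

$$W(\kappa,\lambda)=\zeta(\lambda)\sum_{l,\alpha}a_{l\alpha}I(\kappa\in\mathcal K_l)G_{\alpha,r}(\lambda).$$

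Then $\|W\|_\infty\le C_1r^{-(d+k+L)}$, and the approximation error is $O(r^{M+1-k-L})$. Choosing $r=(2C_1/B)^{1/(d+k+L)}$, with $M$ large enough, proves the lemma. $\square$

**Proof of Theorem 4.** Put $\mathbf Z=p^{-1/2}(Z_1,\dots,Z_p)^T$, so that $\|\mathbf Z\|\le1$. The feasible predictors are $w_0+u^T\mathbf Z$ with $u\in\mathcal S_K$ and $w_0^2+\|u\|^2\le B^2$.

By (C1), $|H(y_0\pm x)-\tau|\ge cx$ for $0\le x\le2$. Hoeffding's inequality therefore gives $E\min(4,|\hat y_0-y_0|^2)=O(1/n)$.

For admissible $W$, define

$$f_W=w_0+p^{-1}\sum_jW(\omega_j)Z_j=w_0+u_W^T\mathbf Z.$$

Then $\|u_W\|\le\|W\|_\infty$. We apply Lemma 2(i) to $g_0(m_j-y_0)$, and Jensen's inequality to the average of the first-step errors. This gives

$$E\Big\|f_W-w_0-\int WV_\omega^{g_0}d\Pi\Big\|_2^2\le C\|W\|_\infty^2\,(p^{-1}+n^{-1}+\delta_n^2). \tag{A.12}$$

(i) Fix $\epsilon>0$. If $\psi\ne0$, the proof of Theorem 1 supplies $w_0$ and an admissible $W$ for which $w_0+\int WV_\omega^{g_0}d\Pi$ is within $\epsilon$ of $q$ in $L^2$. If $\psi=0$, take $w_0=y_0$ and $W=0$. In either case $f_W$ is eventually feasible, and (A.12) gives $\limsup ER(f_W)\le R^*+\epsilon$.

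The map $f\mapsto\rho_\tau(Y-f)-\rho_\tau(Y)$ is 1-Lipschitz, and the feasible linear class has Rademacher complexity at most $B\sqrt{2/n}$. Symmetrization and contraction (Ledoux and Talagrand, 1991) yield $ER(\hat m)\le ER(f_W)+CB/\sqrt n$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (i).

(ii) Lemma 3 with $\beta=1/\epsilon$, together with (A.12), gives a predictor $f_W$ that obeys the norm constraint and satisfies

$$\|f_W-q\|_2^2=O_p(B^2r_n). \tag{A.13}$$

We next show that projecting its weights on $\mathcal S_K$ preserves this bound. Condition on the $\omega_j$ and the first sample. Let $\Sigma=E(\mathbf Z\mathbf Z^T)$, and let $\hat\Sigma$ be its empirical version in the second sample. Denote their decreasing eigenvalues by $\sigma_i$ and $\hat\sigma_i$.

By (C7), the functions $f\mapsto E(Z_j\mid F=f)$ have derivatives of each order bounded uniformly in $j$ and in the first sample. Piecewise Taylor polynomials therefore approximate them all to accuracy $CK^{-\beta}$ within one space of dimension at most $K$. On a subspace of vectors $u$ of codimension at most $K$, the corresponding combination of the approximants vanishes. On that subspace $|E(u^T\mathbf Z\mid F)|\le CK^{-\beta}\|u\|$. Conditional independence gives $\mathrm{Var}(u^T\mathbf Z\mid F)\le\|u\|^2/p$. By the Courant–Fischer theorem,

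$$\sigma_{K+1}\le p^{-1}+CK^{-2\beta}\le Cr_n. \tag{A.14}$$

We now follow the regularized comparison argument of Rudi et al. (2013). It rests on Theorem 7.7.1 of Tropp (2015), which gives the following bound. If $\Xi_i$ are independent centered symmetric matrices with $\|\Xi_i\|\le a$ and $\sum_iE\Xi_i^2\preceq V$, then for $x\ge\|V\|^{1/2}+a/3$,

$$P\Big(\Big\|\sum_i\Xi_i\Big\|\ge x\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2}{2\|V\|+2ax/3}\Big).$$

Put $\vartheta=20(\log n)/n$, $\xi_i=(\Sigma+\vartheta I)^{-1/2}\mathbf Z_i$ and $\Xi_i=(\xi_i\xi_i^T-E\xi_i\xi_i^T)/n$. We may take $a=1/(n\vartheta)$. For $V$ take $E\xi_1\xi_1^T/(n\vartheta)$ with its largest eigenvalue raised to $1/(n\vartheta)$. Then $\operatorname{tr}V/\|V\|\le1+1/\vartheta$, and the bound at $x=1/2$ tends to zero. With probability tending to one, therefore,

$$\tfrac12(\Sigma+\vartheta I)\preceq\hat\Sigma+\vartheta I\preceq\tfrac32(\Sigma+\vartheta I).$$

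Let $v$ be the component of $u_W$ orthogonal to $\mathcal S_K$. On this event, (A.14) gives

$$v^T\Sigma v\le2(\hat\sigma_{K+1}+\vartheta)B^2\le3(\sigma_{K+1}+\vartheta)B^2\le CB^2r_n.$$

By (A.13), the feasible predictor $f^\circ=f_W-v^T\mathbf Z$ satisfies $\|f^\circ-q\|_2^2=O_p(B^2r_n)$.

Now condition on the second sample as well, and put $\ell_f=\rho_\tau(Y-f)-\rho_\tau(Y-q)$. Every feasible $f$ satisfies $|f-q|\le CB$, so (A.1) gives

$$E\ell_f^2\le\|f-q\|_2^2\le CB\,E\ell_f. \tag{A.15}$$

The feasible coefficients have a $1/n$-net with at most $(3nB)^{K+1}$ points. Bernstein's inequality and a union bound show that, with probability $1-O(1/n)$, every feasible $f$ satisfies

$$|\mathbb P_n\ell_f-E\ell_f|\le\tfrac12E\ell_f+CBK(\log n)/n,$$

where $\mathbb P_n$ averages over the third sample. Since $\mathbb P_n\ell_{\hat m}\le\mathbb P_n\ell_{f^\circ}$,

$$R(\hat m)-R^*\le3\{R(f^\circ)-R^*\}+CBK(\log n)/n=O_p(B^2r_n).$$

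By (A.15), $\|\hat m-q\|_2^2=O_p(B^3r_n)$. This proves (ii).

(iii) Replace each covariate by the label of its cell in a partition $\mathcal I$. The labels again follow model (1), with scores $E_0(s_l\mid\mathcal I)$, and the bounds in (C3) and (C7) are inherited. By martingale convergence, each Bhattacharyya entry of the labels tends to $J_{kl}$ as the partition is refined.

The proof of (ii) used (C4) only for $J_{k1},\dots,J_{kL}$, where $k$ and $L$ depend only on the law of $(F,Y)$. It therefore applies to the labels for every sufficiently fine partition. It remains to show that $\delta_n^2=O(1/n)$ for the labels.

Cells that are null under $P_0$ can be ignored. Since $F$ is bounded, a small choice of $t_0$ makes $P(X_\omega\in I\mid F)/P(X_\omega\in I)$ uniformly close to one for every other cell $I$ and all $\|\lambda\|\le t_0$. The conditional law of $Y$ in the cell then has a density close to one with respect to the law of $Y$. Its $\tau$th quantile is thus close to $y_0$. By (C1) and (C6), its distribution function has slope at least $c$ on a fixed neighborhood of that quantile.

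If the cell contains $n_I$ observations, Hoeffding's inequality bounds the truncated mean squared error of its sample quantile by $C/(1+n_I)$. Finally, $E(1+n_I)^{-1}\le\{nP(X_\omega\in I)\}^{-1}$. Weighting by the cell probabilities and summing over the finitely many cells gives $\delta_n^2=O(1/n)$. $\square$
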